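# On Overestimating the Core in Subgraph-Subgraph Matching: A Sharp Matchability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph-subgraph matching looks for the best-agreeing pair of subgraphs of a prescribed order, and its guarantees assume that this order is the size $K$ of the correlated core. We ask how large an overestimate $L$ can be tolerated. Consider graphs on $m$ and $n$ vertices with edge probability $1/2$, core correlation $\varrho$, and $s$ seeds, and let $K=o(L)$. We prove that the fraction of the nonseed core matched correctly by an optimal solution jumps from $o(1)$ to $1-o(1)$ at
$$\varrho\,(K+s)=\sqrt{L\log(mn/L)}.$$
In particular, ordinary unseeded graph matching finds a hidden core at the sharp threshold $\varrho K=\sqrt{n\log n}$. The proof determines the cost of forcing prescribed vertex pairs into an optimal matching of two independent graphs, although this cost is a vanishing fraction of the optimal value.

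**MSC2020 subject classifications:** 05C60, 05C80, 90C27

## 1 Background and overview

Two networks often share only a core of their vertices. For this situation Meng, Lou, Lin, Lyzinski and Fishkind (2023) study seeded subgraph-subgraph matching, in which one selects equally many vertices from each graph and aligns them with as few adjacency disagreements as possible. At edge probability $1/2$, their theorem says that the optimum is exactly the core when $\varrho^2K=\omega(\log\max\{m,n\})$. The number of selected vertices must equal $K$, which they regard as known or, in practice, approximately known. Their experiments compare this approach with seeded graph matching (Fishkind et al., 2019), which selects every vertex.

The closest theoretical work also uses the true order. Huang, Song and Yang (2024) determine the recovery thresholds for a core of known size up to constants, and leave unknown size for future work. Sharp thresholds for fully overlapping graphs are due to Wu, Xu and Yu (2022). Shiu, Cheng and Wang (2026) treat one graph contained in the other, and Huang and Yang (2026) treat the detection of correlation from sampled subgraphs. Sufficient conditions for alignment in the presence of unshared vertices appear in Kazemi, Yartseva and Grossglauser (2015) and in Lyzinski and Sussman (2020).

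In this paper we ask what the optimum does when the prescribed order $L$ is much too large. Most selected vertices are then fitted to noise, and the best fit to noise may be worth more than the core. To our knowledge, the point at which this happens has not been located, even for ordinary graph matching.

**We make two contributions. First**, Theorem 1 locates this point, including its constant and the effect of seeds. **Second**, Lemma 1 shows that, for independent graphs, forcing many prescribed pairs into the matching lowers the optimal score by asymptotically $\frac12\sqrt{L\log(mn/L)}$ per pair.

The leading order of the optimal score is accessible by moment methods; see Du, Gong and Huang (2023) for independent Erdős–Rényi graphs of equal order. That precision does not decide our question. When $L=m=n$ and $\varrho$ is fixed, the optimal score has order $n^{3/2}\sqrt{\log n}$, while a critical core contributes only order $n\log n$. We compare the two competing optima without evaluating either to this accuracy, by a switching argument that raises or lowers one cluster of near-optimal matchings.

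Several ingredients are borrowed. Combining a second moment with concentration goes back to Frieze (1990). Our estimates near an optimum are a form of the planting argument of Achlioptas and Coja-Oghlan (2008), and the clustering is an overlap gap property (see Gamarnik, 2021). The guiding picture is the random energy model of Derrida (1981).

Section 2 defines the problem, Section 3 gives the results, and Section 4 discusses their limits. The key lemma is proved in the appendices.

## 2 Subgraph-subgraph matching with an overestimated order

Let $G$ and $H$ be simple graphs on $[m]$ and $[n]$. Their adjacency matrices $A$ and $B$ have entry $1$ for an edge, $-1$ for a nonedge, and $0$ on the diagonal.

A *pair* is an element $c=(i,j)$ of $[m]\times[n]$, with *row* $i$ and *column* $j$. A *matching* is a set of pairs with distinct rows and distinct columns, and we also read it as a partial function from rows to columns. For sets of pairs $U$ and $\chi$, put
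$$f(U,\chi):=\sum_{(i,j)\in U}\ \sum_{(i',j')\in\chi}A_{ii'}B_{jj'},\qquad f(\chi):=\tfrac12f(\chi,\chi).$$
We write $f(c,\chi)$ for $f(\{c\},\chi)$.

Fix $L\le\min\{m,n\}$. Let $\mathcal M$ be the set of matchings with $L$ pairs, and let $\mathcal M_s$ consist of those containing the seeds $(1,1),\dots,(s,s)$. A matching $\pi\in\mathcal M$ has $\frac12\big(\binom L2-f(\pi)\big)$ adjacency disagreements. The seeded subgraph-subgraph matching problem of order $L$ is therefore
$$\max_{\pi\in\mathcal M_s}f(\pi).\tag{1}$$
The case $L=m=n$ is seeded graph matching.

## 3 Consistency

### 3.1 The random graph model and the main result

Each edge of $G$ and of $H$ is present with probability $1/2$. For $i<i'\le K$, the variables $A_{ii'}$ and $B_{ii'}$ have correlation $\varrho\in[0,1]$, and there is no other dependence. The core alignment is $\{(i,i):i\le K\}$, and its first $s$ pairs are the seeds. Put
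$$k:=K-s,\qquad S:=\{(i,i):s<i\le K\},\qquad \ell:=\log(mn/L).$$
The *match ratio* of $\pi$ is $|\pi\cap S|/k$. Logarithms are natural, and "whp" means with probability tending to $1$.

**Assumptions.** We consider a sequence of instances, along which all parameters may vary, such that:

- $L\to\infty$ and $K=o(L)$;
- $k\ge c_0\sqrt{L\ell}$ for some constant $c_0>0$, which may be arbitrarily small.

**Theorem 1.** *Under the Assumptions, let*
$$\lambda:=\frac{\varrho\,(K+s)}{\sqrt{L\log(mn/L)}}.$$

1. *If $\liminf\lambda>1$, then whp every solution of (1) has match ratio $1-o(1)$.*
2. *If $\limsup\lambda<1$, then whp every solution of (1) has match ratio $o(1)$.*

If $s/K$ is bounded away from $1$, the second assumption holds automatically whenever $\lambda$ is bounded away from $0$. In that case it excludes nothing near or above the threshold. Both fixed $\varrho$, including $\varrho=1$, and vanishing $\varrho$ are allowed.

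Without seeds, the theorem says that $K$ can be overestimated by a factor of about $\varrho^2K/\ell$ before the core is lost. It also measures the value of knowing $K$. For $m=n$ and fixed $\varrho>0$, the correct order recovers any core of size $\omega(\log n)$, whereas matching the whole graphs has threshold $\sqrt{n\log n}/\varrho$. Finally, seeds lower the critical correlation by a factor of at most $2$.

### 3.2 The key lemma and the proof of Theorem 1

For $0\le t\le k$, define
$$M_t:=\max\{f(\pi):\pi\in\mathcal M_s,\ |\pi\cap S|\ge t\}.$$

**Lemma 1.** *Suppose the Assumptions hold and $G,H$ are independent. For each fixed $x\in[0,1)$, whp*
$$M_0-M_{xk}=\big(x+o(1)\big)\,\tfrac12k\sqrt{L\ell}.$$

Here is a heuristic for the constant. With $\beta=2\sqrt{\ell/L}$, one expects about $e^{\beta y}$ well-separated matchings within $y$ of the optimum. Each contains $t$ prescribed pairs with probability about $e^{-t\ell}$, so the first to do so appears at $y=t\ell/\beta$. The proof is in Appendices A and B.

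**Proof of Theorem 1.** Obtain $\tilde A$ from $A$ by replacing the entries inside the core with fresh uniform signs. Then $\tilde A$ and $B$ are independent. In this proof, $\tilde f$ and $M_t$ are computed from $(\tilde A,B)$.

For $\pi\in\mathcal M_s$, the difference $f(\pi)-\tilde f(\pi)$ is the sum of $(A_{ii'}-\tilde A_{ii'})B_{\pi(i)\pi(i')}$ over the matched rows $i<i'\le K$. The terms joining two seeds have a sum $C_0$ that does not depend on $\pi$.

There are at most $kK$ other terms. Such a term has mean $\varrho$ if $\pi$ maps $\{i,i'\}$ to itself, and mean $0$ otherwise. Treat $(A_e,\tilde A_e,B_e)$ as one variable for each $e$ inside the core. Then each independent variable affects at most two terms.

There are at most $(n+1)^k\le e^{2k\ell}$ restrictions of $\pi$ to the core. The bounded differences inequality (McDiarmid, 1989) shows that whp all these sums are within $O(k\sqrt{K\ell})$ of their means. At most $k$ of the sets $\{i,i'\}$ are transposed by $\pi$. Hence, uniformly over $\pi$ with match ratio $x$,
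$$f(\pi)=\tilde f(\pi)+C_0+\varrho\big(sxk+\tfrac12x^2k^2\big)+o(k\sqrt{L\ell}).$$

After division by $\frac12k\sqrt{L\ell}$, the term containing $\varrho$ lies between $x^2\lambda$ and $x\lambda$. Put
$$\Phi(\pi):=\frac{f(\pi)-C_0-M_0}{\frac12k\sqrt{L\ell}}.$$
Apply Lemma 1 on a fine grid of values of $x$, and use the monotonicity of $M_t$. Whp every $\pi\in\mathcal M_s$ with match ratio $x$ has $\Phi(\pi)\le x(\lambda-1)+o(1)$. Also, for each fixed $y\in[0,1)$, whp some $\pi$ has $\Phi(\pi)\ge y^2\lambda-y-o(1)$. The match ratio $x$ of any optimum therefore satisfies
$$x(\lambda-1)\ge y^2\lambda-y-o(1).$$

If $\limsup\lambda<1$, take $y=0$ to get $x=o(1)$. If $\liminf\lambda>1$, we get $x\ge1-(1-y^2)\frac{\lambda}{\lambda-1}-o(1)$, and we let $y\uparrow1$. ∎

## 4 Discussion, future work

Theorem 1 concerns exact solutions of (1), and makes no claim about the output of Frank–Wolfe algorithms. Its scale is nevertheless relevant to experiments. In the main simulations of Meng et al. at edge probability $1/2$, the whole-graph problem has $\lambda$ between about $0.94$ and $2.15$. It would be interesting to learn how much of the advantage they observe for subgraph-subgraph matching comes from the objective, and how much from the algorithm.

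Several cases remain open. We have not treated $L$ comparable to or smaller than $K$, nor cores with $k=o(\sqrt{L\ell})$. We have not shown that every core pair is matched correctly as soon as $\liminf\lambda>1$. At other edge probabilities the matrices $A$ and $B$ are not centered. The objective then also rewards selecting unusually sparse or dense subgraphs, and we expect this to change the constant when $L$ is much smaller than $m$ and $n$.

## Appendix A. Near-optimal matchings of independent graphs

In both appendices $G$ and $H$ are independent. Error terms are deterministic and uniform over the matchings being quantified. Ties are broken by one fixed ordering of all matchings.

**Preliminaries.** Define
$$\beta:=2\sqrt{\ell/L},\qquad F:=\tfrac12\beta L^2,\qquad \Delta:=\beta kL.$$
Then $\beta^2L=4\ell$, $\beta F=2L\ell$ and $\beta\Delta=4k\ell$. Lemma 1 asserts that $M_0-M_{xk}=(x+o(1))\Delta/4$. We have $L\le\max\{m,n\}\le e^\ell$, and the Assumptions give
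$$\beta\to0,\qquad \ell\to\infty,\qquad \ell=o(k),\qquad 2c_0L\ell\le\Delta=o(F).\tag{2}$$
Also $|\mathcal M|=e^{L\ell+O(L)}$. For $d\le L$, there are at most $e^{d\ell+O(L)}$ sets of at most $d$ pairs.

For a real matrix $T$ indexed by $\binom{[m]}2\times\binom{[n]}2$, write $Y_T:=\sum_{e,e'}T_{ee'}A_eB_{e'}$. We use $\|T\|$ for the operator norm.

**Lemma 2.** *If $\|T\|<1$, then $\log\mathbb Ee^{Y_T}\le\|T\|_F^2\big/\big(2(1-\|T\|^2)\big)$.*

**Proof.** Since $\cosh y\le e^{y^2/2}$, replacing first $A$ and then $B$ by standard Gaussians can only increase the expectation. The Gaussian expectation is $\prod_i(1-\sigma_i^2)^{-1/2}$, where the $\sigma_i$ are the singular values of $T$. Now use $-\log(1-y)\le y/(1-y)$. ∎

For a matching $\chi$ we have $f(\chi)=Y_{T_\chi}$, where $T_\chi$ is a partial permutation matrix with $\binom{|\chi|}2$ ones. For matchings with at most $L$ pairs,
$$\langle T_\chi,T_\pi\rangle=\tfrac12|\chi\cap\pi|^2+O(L).$$

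More generally, suppose $Q$ has at most $D$ pairs in any row or column. Then $f(Q,\chi)=Y_T$ for a matrix $T$ with entries in $\{0,1,2\}$, total sum at most $|Q||\chi|$, and row and column sums at most $2D$. Its entries lie in $\{0,1\}$ if $Q$ and $\chi$ have no common row. Moreover,
$$\|T\|\le2D,\qquad\langle T,T_\pi\rangle=|Q\cap\pi|\,|\chi\cap\pi|+O(|Q|).\tag{3}$$
The error allows for the terms with $(i,j)=(i',j')$ and those with $(i,j'),(i',j)\in\pi$.

**Lemma 3.** *Whp, $\max_{\mathcal M}f=(1+o(1))F$.*

**Proof.** Each $f(\pi)$ is a sum of $\binom L2$ independent uniform signs. Hence
$$\mathbb P(f(\pi)\ge yF)\le e^{-y^2L\ell}\qquad(y\ge0),\tag{4}$$
which gives the upper bound. Since $\beta\to0$, Stirling's formula also gives $\mathbb P(f(\pi)\ge F)=e^{-(1+o(1))L\ell}$.

Let $N_*$ count the $\pi\in\mathcal M$ with $f(\pi)\ge F$, so that $\mathbb EN_*=e^{o(L\ell)}$. There are at most $e^{(2-q)L\ell+O(L)}$ choices of $(\pi,\pi')$ with $|\pi\cap\pi'|=qL$. Apply Lemma 2 to $\beta(T_\pi+T_{\pi'})/(1+q^2)$. It shows that both are counted with probability at most $\exp\big(-(\frac2{1+q^2}-o(1))L\ell\big)$. Since $2-q\le2/(1+q^2)$ on $[0,1]$, we get $\mathbb EN_*^2\le e^{o(L\ell)}$. Thus $\mathbb P(\max f\ge F)\ge e^{-o(L\ell)}$.

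By Talagrand's inequality (Talagrand, 1996), a convex $1$-Lipschitz function of independent signs deviates from its mean by $y$ with probability at most $Ce^{-cy^2}$, for absolute constants $C,c>0$. Given $B$, the maximum is convex and $L$-Lipschitz in $A$. Its mean over $A$ is convex and $L$-Lipschitz in $B$. So a deviation of $\epsilon F$ from the overall mean has probability $O(e^{-c'\epsilon^2L\ell})$. It follows that the mean is at least $(1-o(1))F$, and that the maximum is within $o(F)$ of the mean whp. ∎

Let $\xi=o(1)$ and $d=o(L)$ be any prescribed positive sequences. Call $\pi\in\mathcal M$ *high* if $f(\pi)\ge(1-\xi)F$. Call a matching $\psi$ *close* to $\pi$ if $|\psi|\le L$ and $|\psi\setminus\pi|\le d$.

**Lemma 4.** *Fix a constant $C$. Whp the following statements hold.*

**(a)** *There are at most $e^{o(L\ell)}$ high matchings.*

**(b)** *If $\pi$ is high and $\chi$ is a matching with $|\chi|=aL\le L$ and $|\chi\cap\pi|=bL$, then*
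$$|f(\chi)/F-b^2|\le(a-b)\sqrt{a+b}+o(1).$$

**(c)** *Let $\psi$ be close to a high $\pi$. All but $o(L)$ pairs $c\in\pi$ satisfy*
$$f(c,\psi)=\beta|\psi|+o(\beta L),\tag{5}$$
*and all but $o(mn)$ pairs $c\in[m]\times[n]$ satisfy*
$$f(c,\psi)=o(\beta L).\tag{6}$$

**(d)** *Let $\psi$ be close to a high $\pi$. Let $\Gamma$ be the set of pairs $c$, in rows not used by $\psi$, with $f(c,\psi)\ge0.75\beta L$. There is a set of $o(k)$ vertices that meets all but at most $2L$ pairs of $\Gamma$.*

**(e)** *Let $U,U'$ be matchings with at most $Ck$ pairs, and let $\chi,\chi'$ be matchings with at most $L$ pairs. Then $f(U,U')=o(\Delta)$, $f(U,\chi)=o(kL)$, and*
$$\sum_{i,i'}B_{U(i)\chi(i')}B_{U'(i)\chi'(i')}=|U\cap U'|\,|\chi\cap\chi'|+o(kL),$$
*where the sum runs over the indices for which the term is defined.*

**Proof.** Part (a) follows from (4) and Markov's inequality.

Parts (b)–(d) use one estimate. Suppose $z,w>0$, $\|T\|_F^2\le wL^2/2$, and $\nu:=\beta(1+z\|T\|/w)\le1/2$. Then, for each $\pi\in\mathcal M$,
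$$|\mathcal M|\cdot\mathbb P\Big(\pi\text{ is high},\ \big|Y_T-\beta\langle T,T_\pi\rangle\big|\ge zF\Big)\le\exp\Big(L\ell\Big[-\frac{z^2}w+4\nu^2\Big(1+\frac{z^2}w\Big)+o(1)\Big]\Big).\tag{7}$$

To prove (7), let $\theta=\pm\beta z/w$, with the sign of the deviation, and let $T'=\beta T_\pi+\theta T$. On the event in question,
$$Y_{T'}\ge2(1-\xi)L\ell+\beta\theta\langle T,T_\pi\rangle+2(z^2/w)L\ell.$$
The quantity $\frac12\|T'\|_F^2$ is at most $(1+z^2/w)L\ell+\beta\theta\langle T,T_\pi\rangle$, and also at most $2(1+z^2/w)L\ell$. Since $\|T'\|\le\nu$, Lemma 2 and Markov's inequality give (7).

*Part (b).* Apply (7) to $T_{\chi\cap\pi}$, with $w=1$ and any fixed $z>0$. Given $\pi$, there are only $2^L$ choices of $\chi\cap\pi$. Hence $f(\chi\cap\pi)=(b^2+o(1))F$.

Next take $T=T_\chi-T_{\chi\cap\pi}$, for which $\langle T,T_\pi\rangle=O(L)$. Given $\pi,a,b$, there are at most $e^{(a-b)L\ell+O(L)}$ choices of $\chi$. For fixed $\epsilon>0$, use $w=a^2-b^2+\epsilon$ and $z^2=w(a-b+\epsilon)$. Then $\nu\to0$, and the total failure probability is at most $e^{-(\epsilon-o(1))L\ell}$. Let $\epsilon\downarrow0$.

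*Part (c).* Given $\pi$, there are $e^{o(L\ell)}$ choices of a close $\psi$ and a subset $U\subseteq\pi$. By (3) and (7) with $w=4$, all of them satisfy $f(U,\psi)=\beta|U||\psi|+o(F)$. Take $U$ to be the pairs with $f(c,\psi)>\beta|\psi|+\epsilon\beta L$, and then those with $f(c,\psi)<\beta|\psi|-\epsilon\beta L$. This proves (5).

Whp $\|A\|\le3\sqrt m$ (Füredi and Komlós, 1981). If $P$ is the $0/1$ matrix of $\psi$, then
$$\sum_cf(c,\psi)^2=\|APB\|_F^2\le9mnL=o\big(mn(\beta L)^2\big).$$
This proves (6).

*Part (d).* Fix a small $\epsilon>0$ and put $D=\lceil\epsilon^2/\beta\rceil$. Suppose $\Gamma\setminus\pi$ contains a set $Q$ of $\lceil\epsilon^3L\rceil$ pairs, with at most $D$ in any row or column. Then $f(Q,\psi)\ge1.5\epsilon^3F$.

By (3), estimate (7) applies with $z=1.5\epsilon^3-o(1)$, $w=2\epsilon^3+o(1)$ and $\nu=O(\epsilon^2)$. Its exponent is $L\ell[-\frac98\epsilon^3+O(\epsilon^4)+o(1)]$. Given $\pi$, there are at most $e^{(\epsilon^3+o(1))L\ell}$ choices of $(Q,\psi)$. So whp no such $Q$ exists.

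Now take a maximal subset of $\Gamma\setminus\pi$ with at most $D$ pairs in any row or column. It has at most $\epsilon^3L$ pairs. Every other pair of $\Gamma\setminus\pi$ meets a vertex that lies in exactly $D$ of them. There are at most $2\epsilon^3L/D\le4\epsilon k/c_0$ such vertices. Let $\epsilon\downarrow0$.

*Part (e).* In each of the three sums, every independent sign occurs in at most four terms. The means are $0$, $0$ and $|U\cap U'||\chi\cap\chi'|+O(k)$. The first sum has $O(k^2)$ terms and $e^{O(k\ell)}$ instances. The other two have $O(kL)$ terms and $e^{O(L\ell)}$ instances. Bounded differences gives uniform errors $O(k\sqrt{k\ell})=o(\Delta)$ and $O(L\sqrt{k\ell})=o(kL)$, respectively. ∎

We record two consequences. First, (b) implies
$$f(\chi)/F\le a^2-(a-b)\big(a+b-\sqrt{a+b}\,\big)+o(1).\tag{8}$$
Taking $a=1$ gives the *overlap gap*: two high matchings share either $o(L)$ or $L-o(L)$ pairs.

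Second, a maximizer of $f$ over $\mathcal M$ can be made to contain $S$ and the seeds by changing $O(K)=o(L)$ pairs. So Lemma 3 and (b) give $M_k=(1-o(1))F$ whp. From now on we let $\xi\to0$ slowly enough that $\Delta=o(\xi F)$ and, whp,
$$M_k\ge(1-\xi/2)F.\tag{9}$$
Under (9), every $\pi\in\mathcal M$ with $f(\pi)\ge M_k-O(\Delta)$ is high.

## Appendix B. The proof of Lemma 1

Starting from graphs that violate the lemma, we modify a few rows of $A$ at random. We then show that the modification can be undone with so little extra information that the violating graphs must have small probability.

Fix $\eta\in(0,1/100)$, and put
$$L':=\lfloor(1-2\eta)L\rfloor,\qquad N:=\lceil k/\eta\rceil.$$
The constants in $O(\eta)$ and $O(\eta k\ell)$ are absolute. Other error terms may depend on $\eta$ and $c_0$. We use Lemma 4 with $Ck\ge4N$.

### B.1 Guides and shifts

In this subsection, fix $(A,B)$ satisfying Lemma 4, a high matching $\pi$, and a set $R\subseteq[m]$ such that at least $L'$ pairs of $\pi$ have rows outside $R$.

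For $\sigma\in\mathcal M$, the *guide* $\psi(\sigma,R)$ is the maximizer of $f$ among the matchings of size $L'$ that use no row of $R$ and share at least $L/2$ pairs with $\sigma$. Given $\sigma$, it can be computed without reading the rows and columns of $A$ indexed by $R$.

Write $\psi:=\psi(\pi,R)$. We claim that $|\psi\setminus\pi|=o(L)$ and
$$\psi(\sigma,R)=\psi\quad\text{whenever }|\sigma\cap\pi|\ge0.9L.\tag{10}$$

Let $\psi^*$ be the maximizer when the overlap requirement is weakened to sharing $0.4L$ pairs with $\pi$. A subset of $\pi$ is eligible, so $f(\psi^*)\ge(a^2-o(1))F$ by Lemma 4(b), where $a=L'/L$. For $b\ge0.4$ we have $a+b-\sqrt{a+b}>0.1$. Hence (8) forces $|\psi^*\setminus\pi|=o(L)$.

For $\sigma$ as in (10), every candidate for $\psi(\sigma,R)$ was a candidate for $\psi^*$, and $\psi^*$ is itself a candidate for $\psi(\sigma,R)$. This proves the claim. The argument used only Lemma 4(b), which does not involve $d$. We can therefore choose $d=o(L)$ so that $\psi$ is always close to $\pi$.

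Call a matching *small* if it has at most $2N$ pairs, all with rows in $R$. A *shift* is a function $\gamma$ from pairs to $[-1,1]$, supported on the union of two small matchings. Write $\gamma(U):=\sum_{c\in U}\gamma(c)$.

For each row $i$ of the support and each $(i',j')\in\psi$, put
$$u_{ii'}:=\beta\sum_j\gamma(i,j)B_{jj'}\ \in[-2\beta,2\beta].$$
Independently for each such entry, with probability $2\beta$, redraw $A_{ii'}=A_{i'i}$ as a sign with mean $u_{ii'}/(2\beta)$. Let $A'$ be the result, and let $f'$ be computed from $(A',B)$. Denote the transition probability by $\mathsf P_\gamma(A,A')$. As a Markov kernel, $\mathsf P_\gamma$ is determined by $(\gamma,\psi,B)$.

Call a pair $c$ *strong* if $f(c,\psi)+\beta L'\gamma(c)\ge0.85\beta L$. For $r\le2N$, let $\mathcal T_r$ be the set of ordered small matchings of size $r$ in which all but at most $\eta k$ pairs satisfy $f'(c,\psi)\ge0.8\beta L$. This set is determined by $(A',B,R,\psi)$.

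**Lemma 5.** *For each shift $\gamma$, the following hold with probability $1-o(1)$ over $A'$, uniformly in the data fixed above.*

**(a)** *Every $\sigma\in\mathcal M$ has $f'(\sigma)=f(\sigma)+O(\Delta)$. If $\sigma$ is high, then*
$$f'(\sigma)=f(\sigma)+\beta\,|\sigma\cap\psi|\,\gamma(\sigma)+o(\Delta).$$

**(b)** *The forward and reverse transition probabilities satisfy*
$$\log\frac{\mathsf P_\gamma(A,A')}{\mathsf P_{-\gamma}(A',A)}=\frac1{1-\beta}\sum_c\Big(\beta\gamma(c)f(c,\psi)+\tfrac12\beta^2L'\gamma(c)^2\Big)+o(k\ell).$$

**(c)** *For each $r\le2N$, the set $\mathcal T_r$ contains every ordered small matching of $r$ strong pairs, and $|\mathcal T_r|\le L^re^{5\eta k\ell}$.*

**Proof.** There are $O(kL)$ eligible entries, so whp $O(\Delta)$ of them are redrawn. This gives the first assertion of (a).

Let $U$ be a matching whose rows are rows of the support of $\gamma$, and let $\chi$ be a matching whose rows are rows of $\psi$. The mean of $f'(U,\chi)-f(U,\chi)$ is
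$$-2\beta f(U,\chi)+\sum_{i,i'}u_{ii'}B_{U(i)\chi(i')}=\beta\,|\chi\cap\psi|\,\gamma(U)+o(\Delta).$$
Here we applied Lemma 4(e) to the level sets of $\gamma$ in each of its two matchings, and integrated over the level.

The difference is a sum of bounded independent variables with total variance $O(\Delta)$. By Bernstein's inequality and (2), a deviation of $\epsilon\Delta$ has probability $e^{-\Omega(L\ell)}$ for each fixed $\epsilon>0$. There are only $e^{o(L\ell)}$ high or small matchings. A union bound proves (a), and also
$$f'(U,\psi)=f(U,\psi)+\beta L'\gamma(U)+o(\Delta)\quad\text{for all small }U.\tag{11}$$

For (b), consider one eligible entry $e$. If it changes sign, the forward and reverse probabilities both equal $\beta-u_eA_e/2$. If it does not, they are $1-\beta+u_eA_e/2$ and $1-\beta-u_eA_e/2$. The logarithm in (b) is therefore
$$\frac1{1-\beta}\sum_eu_e\,\frac{A_e+A'_e}2+O(\beta^3kL).$$
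Now $\sum_eu_eA_e=\beta\sum_c\gamma(c)f(c,\psi)$, and likewise for $A'$. Apply (11) to the level sets of $\gamma$, and note that $\beta^3kL=o(k\ell)$.

For (c), apply (11) to subsets. It shows that in any small matching, all but $o(k)$ pairs satisfy
$$|f'(c,\psi)-f(c,\psi)-\beta L'\gamma(c)|\le0.05\beta L.$$
This proves the containment. It also shows that all but $\eta k+o(k)$ pairs of any member of $\mathcal T_r$ lie in $\Gamma\cup\operatorname{supp}\gamma$. A matching has only $o(k)$ pairs meeting the exceptional vertices of Lemma 4(d). So all but $2\eta k$ of its pairs lie in one fixed set of at most $3L$ pairs, and
$$|\mathcal T_r|\le2^r(3L)^r(mn)^{2\eta k}\le L^re^{5\eta k\ell}.\qquad∎$$

**Recovering the guide.** Suppose Lemma 5(a) holds, and let $\mathcal F\subseteq\mathcal M$ satisfy
$$\max_{\mathcal F}f\ge(1-\xi/2)F,\qquad\max_{\mathcal F}f'\ge\max_{\mathcal F}f+\delta\Delta/8\tag{12}$$
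for a fixed $\delta>0$. The maximizer $\sigma$ of $f'$ on $\mathcal F$ is high, by Lemma 5(a). If it shared only $o(L)$ pairs with $\pi$, the same lemma would give $f'(\sigma)=f(\sigma)+o(\Delta)$, contrary to (12). The overlap gap and (10) now give $\psi=\psi(\sigma,R)$. Since $A'$ agrees with $A$ outside the rows and columns of $R$, *the guide is determined by $(A',B,R,\mathcal F)$.*

### B.2 The experiment and a counting inequality

By symmetry, we may take $S$ to be a uniformly random ordered matching of size $k$ on the nonseed vertices, independent of $(A,B)$. We call its members *pins*. Each value of $S$ has probability at most $e^{O(k)}(mn)^{-k}$.

Both halves of the proof use the following experiment.

1. Draw $(A,B,S)$, and select a high matching $\pi$ by a rule specified below.
2. Draw a sequence $Z$ of $N$ independent uniform pairs of $\pi$, called *spares*.
3. Let $I$ consist of the rows of the pins, of the spares, and of the pairs of $\pi$ that meet a pin. Let $R=R_0\cup I$, where $R_0$ contains each row independently with probability $\eta$.
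4. Form $\psi=\psi(\pi,R)$, choose a shift $\gamma$ as specified below, and draw $A'$.

We abandon the experiment if the conclusions of Lemma 4 fail, if (9) fails, or if fewer than $L'$ rows of $\pi$ lie outside $R$. Since $|I|=O(k)=o(L)$, this has probability $o(1)$. For any set $R^*$,
$$\mathbb P(R=R^*\mid A,B,S,Z)\le\eta^{-|I|}\,\mathbb P(R_0=R^*)\le e^{O(k)}\,\mathbb P(R_0=R^*).\tag{13}$$

Call $(S,Z,\psi,\gamma)$ the *record* of an outcome. Let $\mathcal E$ be an event on which the experiment is completed and $\mathsf P_\gamma(A,A')\le e^\Lambda\,\mathsf P_{-\gamma}(A',A)$, where $\Lambda$ is a function of the record. Then
$$\mathbb P(\mathcal E)\le e^{O(k)}(mn)^{-k}L^{-N}\max_{A',B,R}\ \sum_{\text{records}}e^\Lambda,\tag{14}$$
where the sum is over the distinct records of outcomes in $\mathcal E$ with the given $(A',B,R)$.

Indeed, $A$ is uniformly distributed, so the values $A$ and $A'$ have equal probability under its law $\mu$. By (13), the probability of an outcome in $\mathcal E$ is at most
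$$e^{O(k)}(mn)^{-k}L^{-N}\,\mu(A')\,\mathbb P(B)\,\mathbb P(R_0=R)\,e^\Lambda\,\mathsf P_{-\gamma}(A',A).$$
For a fixed record and fixed $(A',B,R)$, the last factor sums to at most $1$ over $A$. Summing over the remaining variables gives (14).

Call a spare *good* if it is not a seed, differs from all earlier spares, meets no pin, and satisfies (5) both for $\psi$ and with $\pi$ in place of $\psi$. We claim that whp all but $o(k)$ spares are good.

Suppose first that $R$ were $R_0$. Then $\psi$ would be fixed before the spares are drawn, and each spare would be bad with conditional probability $o(1)$. For fixed $\epsilon>0$, more than $\epsilon k$ would be bad with probability at most $2^N\,o(1)^{\epsilon k}=e^{-\omega(k)}$. By (13), the probability in the actual experiment is at most $e^{O(k)}$ times as large. This proves the claim.

### B.3 The cost of the pins

The case $x=0$ of Lemma 1 is trivial. Fix $x,\delta\in(0,1)$, put $t=\lceil xk\rceil$, and choose $\eta$ sufficiently small in terms of $\delta$. It suffices to prove that each of the following events has probability $o(1)$:
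$$M_0-M_t<(x-2\delta)\Delta/4,\tag{15}$$
$$M_0-M_t>(x+2\delta)\Delta/4.\tag{16}$$

**The event (15).** Let $\pi$ attain $M_t$, and let $S'$ consist of the first $t$ pins that it contains. For $c\in S'$, put $h_c=f(c,\psi)/(\beta L')$. Let $\gamma(c)$ be the largest element of $\{0,0.1,\dots,1\}$ not exceeding $\max\{0,1-h_c\}$.

Let $t_1$ count the pins with $\gamma(c)=1$. The other pins of $S'$ have $h_c+\gamma(c)\ge0.9$, so they are strong.

Give all good spares a common value of $\gamma$, chosen so that
$$\sum_c\gamma(c)=(x-\delta)k/4,$$
and set $\gamma=0$ elsewhere. The common value has magnitude at most $4\eta$, so the good spares are strong.

Let $\mathcal E$ be the event that (15) holds, the experiment is completed with $o(k)$ bad spares, and the conclusions of Lemma 5 hold. The probability of (15) is at most $\mathbb P(\mathcal E)+o(1)$. On $\mathcal E$,
$$f'(\pi)=M_t+\big(x-\delta+O(\eta)\big)\Delta/4\ge M_0+\delta\Delta/8.$$
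So (12) holds with $\mathcal F=\mathcal M_s$. Thus $(A',B,R)$ determines $\psi$, without knowledge of $S$.

Each $c\in S'$ satisfies $\gamma(c)h_c+\frac12\gamma(c)^2\le\gamma(c)-\frac12\gamma(c)^2$. By (5), each good spare contributes $\beta^2L'\gamma(c)(1+O(\eta))$ to the sum in Lemma 5(b). Since $\beta^2L'=4\ell(1+O(\eta))$, we may take
$$\Lambda=(x-\delta)k\ell-2t_1\ell+O(\eta k\ell).$$

We now count records with a given $t_1$. There are $e^{O(k)}$ ways to mark the positions of $S'$ and of the good spares, and to assign the values of $\gamma$ on $S'$. These choices also fix the common value on the good spares.

The $t-t_1$ pins of $S'$ with $\gamma(c)<1$, together with the good spares, form a small matching of strong pairs. We count these by Lemma 5(c). Each other pin, and each bad spare, has at most $mn=Le^\ell$ possibilities. The number of records is therefore at most
$$(mn)^kL^N\exp\big(-(t-t_1)\ell+O(\eta k\ell)\big).$$
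Summing over $t_1$ in (14) gives $\mathbb P(\mathcal E)\le\exp\big(-\delta k\ell+O(\eta k\ell)\big)=o(1)$.

**The event (16).** Now let $\pi$ attain $M_0$, so that $\pi$ is independent of the pins.

A pin $(i,j)$ *displaces* the pairs of $\pi$ in row $i$ or column $j$. If there are two, say $(i,j')$ and $(i',j)$, call $(i',j')$ its *closing pair*. Call a pin *good* if:

- it is not in $\pi$, and displaces no pair displaced by an earlier pin;
- the pairs that it displaces satisfy (5);
- the pin, and its closing pair if it has one, satisfy (6).

The last two conditions are required both for $\psi$ and with $\pi$ in place of $\psi$.

Given the earlier pins, a pin takes any particular value with probability at most $(1+o(1))/(mn)$. The map from pins to closing pairs is injective. So if $R$ were $R_0$, Lemma 4(c) would make each pin bad with conditional probability $o(1)$. As for the spares, (13) shows that whp only $o(k)$ pins are bad. Since $x<1$, there are then at least $t$ good pins.

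Insert the first $t$ good pins into $\pi$ as follows. For each one, delete the pairs it displaces, or delete the next unused good spare if it displaces none. Then add the pin, and its closing pair if it has one. These moves use disjoint sets of vertices and leave the seeds alone. They produce $\pi'\in\mathcal M_s$ containing at least $t$ pins.

Put $U^-=\pi\setminus\pi'$ and $U^+=\pi'\setminus\pi$, so that $|U^+|=|U^-|\le2k$. By Lemma 4(e) and the definition of goodness,
$$f(\pi')=f(\pi)+f(U^+,\pi)-f(U^-,\pi)+o(\Delta)=M_0-\beta L|U^-|+o(\Delta).$$
In particular, $\pi'$ is high.

Set $\gamma=1$ on $U^+$ and $\gamma=-1$ on $U^-$. Give the undeleted good spares a common value whose total is $-(x+\delta)k/4$, and set $\gamma=0$ elsewhere. The common value has magnitude at most $\eta$. The undeleted good spares and the closing pairs are strong, and together they form a small matching.

Let $\mathcal E$ be the event that (16) holds, the experiment is completed with $o(k)$ bad pins and spares, and the conclusions of Lemma 5 hold. The probability of (16) is at most $\mathbb P(\mathcal E)+o(1)$. On $\mathcal E$, Lemma 5(a) gives
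$$f'(\pi')=M_0-\big(x+\delta+O(\eta)\big)\Delta/4\ge M_t+\delta\Delta/8.$$
So (12) holds with $\mathcal F=\{\sigma\in\mathcal M_s:|\sigma\cap S|\ge t\}$. Thus $(A',B,R,S)$ determines $\psi$.

In the sum in Lemma 5(b), a pair of $U^+$ contributes $\frac12\beta^2L'+o(\ell)$, and a pair of $U^-$ contributes $-\frac12\beta^2L'+o(\ell)$. These contributions cancel up to $o(k\ell)$. Adding those of the spares, we may take
$$\Lambda=-(x+\delta)k\ell+O(\eta k\ell).$$

To count records, first choose $S$, in at most $(mn)^k$ ways. This fixes $\psi$. Next specify which pins are inserted, how many pairs each displaces, and which spares are bad or deleted. There are $e^{O(k)}$ ways to do this. The values of the bad spares contribute a factor $e^{o(k\ell)}$.

By Lemma 5(c), the undeleted good spares and the closing pairs contribute a factor $L$ each, and a common factor $e^{5\eta k\ell}$. Beyond a factor $L$ for every spare, each of the $t$ insertions therefore costs a factor of at most $2e^\ell$:

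- If it displaces no pair, its deleted spare has at most $mn=Le^\ell$ possibilities.
- If it displaces one pair, that pair has at most $m+n\le2e^\ell$ possibilities.
- If it displaces two pairs, they are determined by the pin and its closing pair, which costs $L\le e^\ell$.

These data determine $Z$ and $\gamma$. So there are at most $(mn)^kL^N\exp\big(t\ell+O(\eta k\ell)\big)$ records, and (14) gives
$$\mathbb P(\mathcal E)\le\exp\big(-\delta k\ell+O(\eta k\ell)\big)=o(1).$$

Both (15) and (16) have probability $o(1)$ for every fixed $\delta\in(0,1)$. This proves Lemma 1. ∎
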